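\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\epsilon}
\def\P{{\mathbb P}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sech}{sech}

\title{The relative efficiency of sequential tests\\ that share a fixed budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential test of the drift of a Brownian motion with symmetric error bounds is known to save between 36\% and 75\% of the sample size, but only on average. We determine how much of this saving can be made certain. Suppose that $m\geq2$ independent tests, with a common signal-to-noise ratio and a common symmetric error bound, share a deterministic total sample size. We find the smallest error probability in closed form, for every $m$ and every budget. The resulting relative efficiency always exceeds $\frac{(m+1)^2}{4m^2}$, and it is at most $(1+\frac1m)^2$ times that of Wald's test. Both bounds are sharp as the power tends to one. For two tests the certain saving increases with the power from $1-8/\pi^2\approx18.9\%$ to $43.75\%$, and for three tests it increases from $25\%$ to $5/9\approx55.6\%$. As a consequence, we also obtain the exact minimax error exponent of the Gaussian thresholding bandit with a given minimal gap.
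\end{abstract}

\section{Introduction}

The advantage of a sequential test is usually expressed through its expected sample size. This is of limited use to an experimenter whose resources cannot be exceeded, since the realized sample size of Wald's sequential probability ratio test (SPRT) is unbounded. Often, however, several questions are investigated with the same resources, and observations that are not needed for one question can be spent on another. How much of the average saving can then be turned into a saving that occurs with probability one?

We study this question for Brownian motions whose drifts are $\pm1$. For one such process and error probabilities $\alpha$, let $f(\alpha)$ be the expected sample size of the SPRT divided by the fixed sample size of the same power. The limit $f(0+)=\frac14$ goes back to Aivazian \cite{A}. Doerks, Ekstr\"om and Wang \cite{DEW} recently proved that $f$ increases from $\frac14$ to $\frac2\pi$, so that the average saving lies between 36\% and 75\%. Here we consider $m$ independent processes and require the total observation time to be bounded by a constant. The \textbf{relative efficiency} $f_m(\alpha)$ is the least such constant divided by the total size of $m$ fixed-sample tests. For one process nothing can be saved, that is, $f_1=1$.

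Allocating a fixed budget among tests of signs is known as the thresholding bandit problem, see \cite{LGC}, \cite{TBPZ} and \cite{ODGP}; a Bayesian multistage version is treated by approximate dynamic programming in \cite{Wei}. The closest results we know of are those of Ouhamma, Degenne, Gaillard and Perchet \cite{ODGP}. In our normalization, their lower bound (which builds on \cite{TBPZ}) says that the error probability with budget $B$ is at least $\frac14e^{-2B/m}$, while equal allocation gives at most $e^{-B/(2m)}$. The exponents differ by a factor four, which is the whole distance between a 75\% saving and no saving. They observe in simulations that adaptive rules beat equal allocation when the gaps are equal, and suggest proving guarantees for this phenomenon.

We close this gap by computing the smallest error probability exactly, for every budget (Theorem~\ref{exact}). The formula involves $m+1$ SPRTs rather than $m$. Our main result (Theorem~\ref{main}) is that
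\[
\max\left\{f(\alpha),\frac{(m+1)^2}{4m^2}\right\}\leq f_m(\alpha)\leq\left(1+\frac1m\right)^2f(\alpha)
\]
for all $m\geq 2$ and all $\alpha\in(0,\frac12)$, together with the limits of $f_m$ at both endpoints. Thus the average savings of \cite{DEW} become \textbf{certain} savings as $m$ grows, uniformly in the power, and $(1+\frac1m)^2$ is the exact worst-case price of certainty. For $m=2$ and $m=3$ we also prove that $f_m$ is increasing, and we find the supremum of $f_m$ for these and for all sufficiently large $m$ (Theorem~\ref{mono}). We have not proved monotonicity for $m\geq4$.

The design that we analyze gives priority to the least decided process. This is a natural index rule, and we do not claim the rule itself as new; exact optimality of simple allocation rules has been proved in other problems, e.g.\ in \cite{C} and \cite{JWW}. Our contribution is the optimal value and its comparison with fixed-sample tests.

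Section~\ref{sec2} describes the model, and Section~\ref{sec3} contains the formula for the error probability. The relative efficiency is studied in Section~\ref{sec4}. Section~\ref{sec5} treats composite hypotheses and discrete observations.

\section{Testing several unknown drifts}\label{sec2}

Let
\[X^i_t=\theta_it+W^i_t,\qquad i=1,\dots,m,\]
where $W^1,\dots,W^m$ are independent standard Brownian motions and $\theta\in\{-1,1\}^m$ is unknown. We write $\P_\theta$ for the corresponding measure, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Throughout, $\alpha\in(0,\frac12)$.

\subsection{Separate tests}

We recall some facts about a single process, see \cite[Chapter 4]{S} and \cite{DEW}. The fixed sample size needed for error probabilities $\alpha$ is $T_\alpha=(\Phi^{-1}(\alpha))^2$. The SPRT stops at $\tau_b:=\inf\{t:|X_t|=b\}$, where $\alpha=\frac12(1-\tanh b)$, and its expected sample size is
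\[\eta(\alpha)=\psi(b):=b\tanh b.\]
No test with error probabilities at most $\alpha$, randomized or not, has a smaller expected sample size under either hypothesis. Under either hypothesis,
\begin{equation}\label{laplace}
\E e^{-\lambda\tau_b}=\frac{\cosh b}{\cosh(\gamma b)},\qquad\gamma:=\sqrt{1+2\lambda},
\end{equation}
whenever $1+2\lambda>-\pi^2/(4b^2)$. By \cite[Theorem 3.1]{DEW}, the function $f(\alpha)=\eta(\alpha)/T_\alpha$ is increasing, with $f(0+)=\frac14$ and $f(\frac12-)=\frac2\pi$.

\subsection{Tests with a shared budget}

A \emph{design} consists of an almost surely finite number of stages. In each stage one process is selected and observed, from where it was last left, up to a stopping time. The selection and the stopping rule may depend on everything observed so far, and on independent randomization. In the end, $X^i$ has been observed on an interval $[0,\sigma_i]$, and decisions $d_i\in\{-1,1\}$ are made. The design has \emph{budget} $B$ if
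\[\sigma_1+\dots+\sigma_m\leq B\quad\text{almost surely.}\]
Define
\[e_m(B):=\inf\ \max_{\theta}\ \max_i\ \P_\theta(d_i\neq\theta_i),\]
with the infimum taken over all designs with budget $B$. It follows from Theorem~\ref{exact} below that $e_m$ decreases continuously and strictly from $\frac12$ to $0$. Let $B_m(\alpha)$ solve $e_m(B)=\alpha$. Every larger budget then suffices to give all $m$ tests power $1-\alpha$, and no smaller budget does. The relative efficiency is
\[f_m(\alpha):=\frac{B_m(\alpha)}{mT_\alpha}.\]

The \emph{ladder design} with step $\ep>0$ works in rounds. In round $j=1,2,\dots$ it observes $X^1,\dots,X^m$ in turn, each until its absolute value reaches $j\ep$. When the budget is exhausted it stops and lets $d_i$ be the sign of $X^i_{\sigma_i}$, tossing a fair coin if $X^i_{\sigma_i}=0$.

\subsection{A Bayesian formulation}

Let $\P$ be the average of the $2^m$ measures $\P_\theta$. Under $\P$, the processes $X^i$ are independent diffusions with generator $\frac12\partial_x^2+\tanh x\,\partial_x$, and $\tanh X^i$ is a martingale converging to $\pm1$. The likelihood of the data collected by a design is $\prod_i\exp(\theta_iX^i_{\sigma_i}-\sigma_i/2)$, so the posterior mean of $\theta_i$ is $\tanh X^i_{\sigma_i}$. Hence
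\begin{equation}\label{bayes}
\P(d_i\neq\theta_i)\geq\tfrac12\left(1-\E\tanh|X^i_{\sigma_i}|\right),
\end{equation}
with equality if $d_i$ is the sign of $X^i_{\sigma_i}$.

\section{The smallest error probability}\label{sec3}

For $k\geq0$, define $u_k$, $\mu_k$ and $c_k$ by
\[
\cosh^{m-1}x=\sum_{k\geq0}u_kx^{2k},\qquad
\mu_k:=\int_0^\infty x^{2k}\sech^{m+1}x\,dx,\qquad c_k:=u_k\mu_k.
\]

\begin{theorem}\label{exact}
Let $S_b$ be the sum of $m+1$ independent copies of $\tau_b$. For all $m\geq1$ and $B>0$,
\begin{equation}\label{formula}
e_m(B)=\frac12\int_0^\infty\P(S_b>B)\sech^2b\,db=\frac12\sum_{k\geq0}c_k\,\P(\chi^2_{2k+1}>B).
\end{equation}
Ladder designs approach this value as $\ep\to0$.
\end{theorem}

\begin{remark}
For $m=1$ we have $c_0=1$ and $c_k=0$ for $k\geq1$. Thus $e_1(B)=\Phi(-\sqrt B)$ and $f_1=1$.
\end{remark}

Let $Y$ be a random variable whose law is the mixture of the laws of $S_b$ with respect to the probability measure $\sech^2b\,db$. By \eqref{laplace} and the substitution $x=\gamma b$,
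\[
\E e^{-\lambda Y}=\int_0^\infty\frac{\cosh^{m-1}b}{\cosh^{m+1}(\gamma b)}\,db=\sum_{k\geq0}c_k\gamma^{-(2k+1)},\qquad\lambda\geq0.
\]
Since $\gamma^{-(2k+1)}$ is the Laplace transform of $\chi^2_{2k+1}$, both expressions in \eqref{formula} equal $\frac12\P(Y>B)$, and $Y$ has a positive density. To identify this quantity with $e_m(B)$ we use two lemmas.

\begin{lemma}\label{ladder}
For the ladder design with budget $B$, we have $\P_\theta(d_i\neq\theta_i)\to\frac12\P(Y>B)$ as $\ep\to0$, for all $i$ and $\theta$.
\end{lemma}

\begin{proof}
The sampling depends only on the absolute values of the processes. By symmetry, the error probability is therefore the same for all $\theta$, and we may compute it under $\P$. Write $X=X^i$, let $g$ be the last zero of $X$, and let $\beta:=\max_{t\leq g}|X_t|$. Optional stopping of $\tanh X$ shows that the diffusion started at $x$ avoids zero with probability $\tanh|x|$. Thus
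\begin{equation}\label{last}
\P(g\leq\sigma)=\E\tanh|X_\sigma|
\end{equation}
for every finite stopping time $\sigma$. Given the other paths, $\sigma_i$ is a stopping time of $X$, so the error probability equals $\frac12\P(g>\sigma_i)$.

Without a limit on the budget, the design would reach time $g$ on the path of $X$ in round $j=\lfloor\beta/\ep\rfloor+1$, having used the total time
\[Y_\ep:=g+\sum_{l<i}\tau^l_{j\ep}+\sum_{l>i}\tau^l_{(j-1)\ep},\]
where $\tau^l_b$ is the exit time of $X^l$. Therefore
\begin{equation}\label{errladder}
\P_\theta(d_i\neq\theta_i)=\tfrac12\P(Y_\ep>B).
\end{equation}
Each map $b\mapsto\tau^l_b$, $l\neq i$, is almost surely continuous at the independent point $\beta$, so $Y_\ep\to g+\sum_{l\neq i}\tau^l_\beta$. It remains to show that this limit has the law of $Y$.

Let $\zeta$ be an independent exponential time with rate $\lambda>0$, and let $L$ be the local time of $X$ at zero. By \eqref{last} and the It\^o--Tanaka formula,
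\[
\E[e^{-\lambda g};\beta<b]=\P(g\leq\zeta\wedge\tau_b)=\E\tanh|X_{\zeta\wedge\tau_b}|=\E\int_0^{\tau_b}e^{-\lambda t}\,dL_t.
\]
The function
\[v(x):=\frac{\sinh(\gamma(b-|x|))}{\gamma\cosh(\gamma b)\cosh x}\]
satisfies $\frac12v''+\tanh x\,v'=\lambda v$ for $x\neq0$, with $v(\pm b)=0$ and $v'(0\pm)=\mp1$. Applying the It\^o--Tanaka formula to $e^{-\lambda t}v(X_t)$ shows that the last expectation is $v(0)=\tanh(\gamma b)/\gamma$. Differentiation in $b$ gives
\[
\E[e^{-\lambda g};\beta\in db]=\sech^2(\gamma b)\,db=\left(\E e^{-\lambda\tau_b}\right)^2\sech^2b\,db.
\]
Thus $\beta$ has density $\sech^2b$, and given $\beta=b$, the time $g$ is distributed as the sum of two independent copies of $\tau_b$. The other processes supply $m-1$ further copies.
\end{proof}

\begin{remark}
The two copies of $\tau_b$ reflect the classical decomposition of a Brownian bridge at its absolute maximum, see \cite{BPY}.
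\end{remark}

The second lemma is deterministic. It uses the stacks of instructions of Diaconis and Fulton \cite{DF}, and its proof is in the spirit of the least action principle for sandpiles \cite{FLP}. Place $m$ tokens at the site $0$ of $\{0,1,2,\dots\}$. Each site carries an infinite list of instructions ``up'' or ``down'', and all instructions at $0$ are ``up''. A \emph{move} at an occupied site shifts one token from that site by one step, according to the first unused instruction there.

\begin{lemma}\label{tokens}
Fix the lists and an integer $N$. Among all sequences of $N$ moves, the number of moves at $0$ is maximized by always moving at the lowest occupied site.
\end{lemma}

\begin{proof}
Take any sequence of $N$ moves, and let it make $p(x)$ moves at the site $x$. We claim that the lowest-first sequence makes at most $p(x)$ moves at each $x$ until it has made $p(0)$ moves at $0$. Since $\sum_xp(x)=N$, this proves the lemma.

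If the claim fails, stop the lowest-first sequence just before its first violation, and let $p'$ be its move counts. Then $p'\leq p$ and $p'(0)<p(0)$, and there is a site $x\geq1$ such that
\begin{equation}\label{descend}
p'(x)=p(x)\quad\text{and the stopped sequence leaves no token below }x.
\end{equation}
After any sequence of moves, the number of tokens below $x$ is $m$, plus the number of down-moves at $x$, minus the number of up-moves at $x-1$. Our two sequences make equally many down-moves at $x$, and the given sequence makes at least as many up-moves at $x-1$. So the given sequence also leaves no token below $x$, and the two make equally many up-moves at $x-1$.

If $p(x-1)>p'(x-1)$, the last move of the given sequence at $x-1$ is therefore a down-move. The token so moved remains below $x$, which is impossible. Hence \eqref{descend} holds with $x-1$ in place of $x$. Repeating the argument gives $p'(0)=p(0)$, a contradiction.
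\end{proof}

\noindent
{\em Proof of Theorem~\ref{exact}.}
Lemma~\ref{ladder} gives $e_m(B)\leq\frac12\P(Y>B)$. For the converse, fix a design with budget $B$ and a number $B'>B$. By \eqref{bayes} and the continuity of the law of $Y$, it suffices to prove that
\begin{equation}\label{goal}
V:=\sum_i\E\tanh|X^i_{\sigma_i}|\leq m\,\P(Y\leq B').
\end{equation}

Cut each path into \emph{pieces} at the successive times when it has moved a distance $\ep$ from its value at the previous cut. The design can be carried out by requesting the entire next piece of a path whenever it needs to look beyond the pieces already revealed. Each request is determined by the earlier pieces and the randomization. Let $\nu$ be the number of requests, and continue to request pieces of $X^1$ after the design has stopped. Represent $X^i$ by a token at $|x_i|/\ep$, where $x_i$ is the endpoint of its revealed path, and let $M_k$ be the value of $\sum_i\tanh|x_i|$ after $k$ requests.

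Since $\tanh X^i$ is a martingale, the conditional mean of $M_{k+1}-M_k$ is $\tanh\ep$ if the requested token is at $0$, and zero otherwise. Thus $M$ is a submartingale with values in $[0,m]$, and
\[\E M_N=\tanh\ep\cdot\E[\text{number of moves at $0$ among the first $N$}].\]
Given everything revealed so far, a requested token moves up with a probability that depends only on its site. The experiment can therefore be generated by drawing in advance a list of independent instructions for each site, taking the direction of each requested piece from these lists, and drawing the rest of the piece from its conditional law. The law of the lists does not depend on the design. The ladder design with step $\ep$ and unlimited budget always moves a lowest token. If $M^*$ is its submartingale, Lemma~\ref{tokens} yields
\begin{equation}\label{compare}
\E M_N\leq\E M^*_N\quad\text{for every }N.
\end{equation}

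The durations of the pieces of a path are independent copies of $\tau_\ep$, with mean $\ep\tanh\ep$ and variance $O(\ep^4)$. Hence $\ep^2$ times the number of pieces begun by time $t$ converges to $t$ in probability as $\ep\to0$, uniformly for $t\leq B'$. Let $\nu^*$ be the number of requests made by the ladder design with budget $B'$, and let $N:=\lfloor(B+B')/(2\ep^2)\rfloor$. Then $\P(\nu>N)\to0$ and $\P(\nu^*<N)\to0$. A path varies by at most $2\ep$ within a piece, so optional sampling and \eqref{compare} give
\[
V\leq\E M_{\nu\wedge N}+o(1)\leq\E M_N+o(1)\leq\E M^*_N+o(1)\leq\E M^*_{\nu^*}+o(1).
\]
Finally, $\E M^*_{\nu^*}\to m\P(Y\leq B')$ by Lemma~\ref{ladder} and the case of equality in \eqref{bayes}. This proves \eqref{goal}.
\qed

\section{Relative efficiency}\label{sec4}

We now turn to the size of the certain saving $1-f_m(\alpha)$.

\begin{theorem}\label{main}
Let $m\geq2$. For every $\alpha\in(0,\frac12)$,
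\begin{equation}\label{bounds}
f_m(\alpha)>\frac{(m+1)^2}{4m^2}\qquad\text{and}\qquad f(\alpha)\leq f_m(\alpha)\leq\left(1+\frac1m\right)^2f(\alpha).
\end{equation}
Moreover,
\[
f_m(0+)=\frac{(m+1)^2}{4m^2}\qquad\text{and}\qquad
f_m\left(\tfrac12-\right)=\frac m\pi\left(\frac{\Gamma(\frac m2)}{\Gamma(\frac{m+1}2)}\right)^2.
\]
In particular, neither $\frac{(m+1)^2}{4m^2}$ nor $(1+\frac1m)^2$ can be improved in \eqref{bounds}.
\end{theorem}

\begin{theorem}\label{mono}
The function $f_2$ increases strictly from $\frac9{16}$ to $\frac8{\pi^2}$, and $f_3$ increases strictly from $\frac49$ to $\frac34$. The bound $f_m(\alpha)<f_m(\frac12-)$, $\alpha\in(0,\frac12)$, also holds for all sufficiently large $m$.
\end{theorem}

\begin{remark}
Any $m\geq2$ tests can be split into pairs and triples. Hence $f_m<8/\pi^2$, and more than 18.9\% of the sample can be saved with certainty at every power. Table~\ref{tab} lists some rounded values computed from \eqref{formula}.
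\end{remark}

\begin{table}[!htbp]
\centering
\caption{Relative efficiency with a shared budget, and of the SPRT.}\label{tab}
\begin{tabular}{c|ccc|c}
\hline\hline
Power $1-\alpha$ & $f_1(\alpha)$ & $f_2(\alpha)$ & $f_3(\alpha)$ & $f(\alpha)$\\
\hline
$\downarrow 0.5$ & 1 & 0.81 & 0.75 & 0.64\\
0.90 & 1 & 0.77 & 0.69 & 0.54\\
0.95 & 1 & 0.75 & 0.66 & 0.49\\
0.99 & 1 & 0.71 & 0.62 & 0.42\\
$\uparrow 1$ & 1 & 0.56 & 0.44 & 0.25\\
\hline
\end{tabular}
\end{table}

For the rest of this section, $m\geq2$ and
\[n:=m+1,\qquad q:=\frac{m-1}{m+1},\qquad\kappa:=1-q^2=\frac{4m}{n^2}.\]
The square root of $\chi^2_{2k+1}$ has density $2\varphi(r)r^{2k}/(2k-1)!!$, where $(-1)!!=1$. Thus $\sqrt Y$ has density
\begin{equation}\label{density}
\rho(r)=2\varphi(r)G(r^2/2),\qquad G(s):=\sum_{k\geq0}a_k\frac{s^k}{k!},\qquad a_k:=\frac{2^kk!}{(2k-1)!!}\,c_k.
\end{equation}
We write
\[R_k:=\frac{a_{k+1}}{a_k}=\frac{2k+2}{2k+1}\cdot\frac{u_{k+1}}{u_k}\cdot\frac{\mu_{k+1}}{\mu_k}.\]
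We will use the product $\cosh x=\prod_{j\geq1}(1+x^2/\omega_j)$, where $\omega_j=(j-\frac12)^2\pi^2$. Its logarithmic derivative gives
\begin{equation}\label{product}
\psi(x)=2\sum_{j\geq1}\xi_j(x),\qquad\xi_j(x):=\frac{x^2}{x^2+\omega_j}.
\end{equation}
We also recall the \emph{ratio rule}: if two power series have positive coefficients whose ratios decrease strictly, then the ratio of their sums decreases strictly on $(0,\infty)$.

The first inequality in \eqref{bounds} rests on Lemma~\ref{ratio}, and the last one on Lemma~\ref{holder}.

\begin{lemma}\label{ratio}
Let $k\geq0$, and define $b_1>b_2>0$ by $(m-1)\psi(b_1)=n\psi(b_2)=2k+2$. Then
\begin{equation}\label{Rk}
R_k\geq b_2^2\,\frac{u_{k+1}}{u_k}\geq\frac{b_2^2}{b_1^2}>q^2.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $x\coth x$ is an increasing convex function of $\psi(x)$. With $y=2x$,
\[
\frac{(x\coth x)'}{\psi'(x)}=\frac{(\sinh y-y)(\cosh y+1)}{(\sinh y+y)(\cosh y-1)}=\frac{1-Q(y)}{1+Q(y)},\qquad Q(y):=\frac{y\cosh y-\sinh y}{\sinh y\cosh y-y}.
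\]
The coefficients of $y^{2j+1}$, $j\geq1$, in the numerator and the denominator of $Q$ have the ratio $2j/4^j$. So $Q$ decreases from $\frac12$, and the displayed quotient is positive and increasing.

Integration by parts gives
\[j\int_0^\infty x^{j-1}\sech^nx\,dx=n\int_0^\infty x^j\tanh x\,\sech^nx\,dx,\qquad j\geq1.\]
By the case $j=2k+2$, the mean of $\psi$ under the density proportional to $x^{2k+1}\sech^nx$ is $\psi(b_2)$. Reweighting this density by the increasing function $\tanh x$ can only increase the mean of $\psi$. By the case $j=2k+1$, the mean of $x\coth x$ under the reweighted density is $n\mu_{k+1}/((2k+1)\mu_k)$. Jensen's inequality now gives
\[\frac{n\mu_{k+1}}{(2k+1)\mu_k}\geq b_2\coth b_2=\frac{nb_2^2}{2k+2},\]
which is the first inequality in \eqref{Rk}.

By the product formula, the probabilities $u_jb_1^{2j}/\cosh^{m-1}b_1$, $j\geq0$, are those of a sum of independent Bernoulli variables. Its mean is $(m-1)\psi(b_1)/2=k+1$. Darroch \cite{D} proved that if a finite sum of independent Bernoulli variables has an integer mean, then the mean is a most likely value. Apply this to the truncated products, with $b_1$ adjusted to keep the mean equal to $k+1$, and pass to the limit. We obtain $u_{k+1}b_1^2\geq u_k$, which is the second inequality. The third follows from $b_2/b_1=q\tanh b_1/\tanh b_2$.
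\end{proof}

Let $A:(0,\infty)\to(0,\frac12)$ be the inverse of $\eta$, so that $A(\psi(b))=\frac12(1-\tanh b)$.

\begin{lemma}\label{holder}
Let $y_0>0$, and let $U$ be a positive random variable with $\E[1/U]\leq1/y_0$ and $\E e^{-2U}\leq e^{-2y_0}$. Then $\E A(U)\leq A(y_0)$.
\end{lemma}

\begin{proof}
Let $h:=-A'/A$. With $y=\psi(b)$ and $t=\tanh b$, differentiation gives
\[
\frac1{h(y)}=b(1-t)+\frac t{1+t},\qquad\frac1{yh(y)}=\frac{1-t}t+\frac1{b(1+t)}.
\]
So $yh(y)$ increases from $0$ to $\infty$. Let $y_*$ be the point where it equals $1$. If $y_0\leq y_*$, put $s:=y_0h(y_0)\leq1$. Then $y^sA(y)$ is maximal at $y_0$, and Jensen's inequality gives $\E A(U)\leq A(y_0)\E(y_0/U)^s\leq A(y_0)$.

Now assume that $y_0>y_*$. We have
\[\frac d{db}\,\frac1{h}=(1-t)\left[1+\frac1{1+t}-b(1+t)\right],\]
and the bracket is decreasing in $b$. Thus $h$ first decreases from $\infty$ and then increases to its limit $2$. Consequently, $e^{2y}A(y)$ first decreases from $\frac12$ and then increases. At $b=0.92$ we have $t\approx0.7259$, the bracket is approximately $-0.008$, and
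\[\frac1{yh(y)}\approx1.007>1,\qquad e^{2y}A(y)\approx0.521>\tfrac12.\]
This point lies to the left of $y_*$. It follows that $h$ is increasing and smaller than $2$ on $[y_*,\infty)$, so that $y_*>\frac12$. It also follows that $e^{2y}A(y)$, like $yA(y)$, attains its maximum over $(0,y_*]$ at $y_*$.

On $[y_*,\infty)$, the function
\[J(y):=\frac{yh(y)-1}{2y-1}=\frac{h(y)}2-\frac{1-h(y)/2}{2y-1}\]
is therefore increasing, with values in $[0,1)$. Put $s:=J(y_0)$ and
\[F(y):=\big(yA(y)\big)^{1-s}\big(e^{2y}A(y)\big)^s.\]
Then $F\leq F(y_*)$ on $(0,y_*]$, and $y(\ln F)'(y)=(2y-1)(s-J(y))$ on $[y_*,\infty)$. Hence $F$ is maximal at $y_0$, that is,
\[A(y)\leq A(y_0)\,(y_0/y)^{1-s}\,e^{-2s(y-y_0)},\qquad y>0.\]
H\"older's inequality completes the proof.
\end{proof}

\noindent
{\em Proof of Theorem~\ref{main}.}
We begin with the lower bounds. By Lemma~\ref{ratio}, $G'>q^2G$, so $\rho(r)/\varphi(\sqrt\kappa\,r)$ is strictly increasing. Thus $\sqrt Y$ is strictly larger than $|Z|/\sqrt\kappa$ in the likelihood ratio order, where $Z$ is standard normal. This gives $e_m(B)>\Phi(-\sqrt{\kappa B})$, and hence $f_m(\alpha)>1/(m\kappa)=n^2/(4m^2)$.

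Next, take a design with budget $B$ and error probabilities at most $\alpha$. Set all drifts except $\theta_i$ equal to $1$ and regard the other paths as randomization (a reduction also used in \cite[Section 3]{dH}). Then $(\sigma_i,d_i)$ is a sequential test for $\theta_i$, so $\E_{(1,\dots,1)}\sigma_i\geq\eta(\alpha)$. Summing over $i$ gives $B\geq m\eta(\alpha)$, and thus $f_m\geq f$.

For the upper bound, realize $S_b$ for all $b$ simultaneously as the sum of the exit times of $n$ independent processes, and let $\ell:=\inf\{b:S_b>B\}\in(0,\infty)$. By \eqref{formula} and Fubini's theorem,
\[e_m(B)=\tfrac12\E[1-\tanh\ell]=\E A(U),\qquad U:=\psi(\ell).\]
For $w>0$, let
\[H_w(b):=\frac{\cosh(b\sqrt{1-2w})}{\cosh b}=\prod_{j\geq1}\big(1-2w\xi_j(b)\big),\]
and let $b_w\in(0,\infty]$ be its first zero. Since $|X|$ is a strong Markov process, $b\mapsto S_b$ has independent increments. By \eqref{laplace}, the process $e^{wS_b}H_w(b)^n$, $0\leq b<b_w$, is a positive martingale with mean one. We stop its right-continuous version at $\ell$, where $S_{\ell+}\geq B$, and obtain
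\begin{equation}\label{mart}
\E[H_w(\ell)^n;\ell<b_w]\leq e^{-wB}.
\end{equation}

Put $y_0:=mB/n^2$. For $w=\kappa/2$ we have $b_w=\infty$ and
\[H_w(b)^n=\exp\Big(-n\int_{qb}^b\tanh x\,dx\Big)\geq e^{-n(1-q)\psi(b)}=e^{-2\psi(b)},\]
so \eqref{mart} gives $\E e^{-2U}\leq e^{-2y_0}$. For general $w$, \eqref{product} shows that $w\psi(b)<1$ implies $b<b_w$ and $H_w(b)\geq1-w\psi(b)$. Thus $\E(1-wU)_+^n\leq e^{-wB}$. Integrating over $w>0$, we find
\[\E[1/U]\leq\frac{n+1}B\leq\frac{n^2}{mB}=\frac1{y_0}.\]
Lemma~\ref{holder} now yields $e_m(B)\leq A(mB/n^2)$. Hence $B_m(\alpha)\leq n^2\eta(\alpha)/m$, which completes the proof of \eqref{bounds}.

The limit at $0$ follows from \eqref{bounds} and $f(0+)=\frac14$. As $\alpha\uparrow\frac12$, the quantity $1-2\alpha$ is asymptotic to $2\varphi(0)\sqrt{T_\alpha}$, and by \eqref{density} also to $2\varphi(0)c_0\sqrt{B_m(\alpha)}$. Therefore $f_m(\frac12-)=1/(mc_0^2)$, and it remains to insert
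\[c_0=\int_0^\infty\sech^{m+1}x\,dx=\frac{\sqrt\pi\,\Gamma(\frac{m+1}2)}{m\,\Gamma(\frac m2)}.\]
\qed

\medskip
\noindent
{\em Proof of Theorem~\ref{mono}.}
We first show that $R_k$ is strictly decreasing if $m\in\{2,3\}$. Let $v_k:=\mu_k/(2k)!$. The beta integral and the product formula for the gamma function give, for $|y|<n$,
\[
\sum_{k\geq0}v_ky^{2k}=\int_0^\infty\frac{\cosh(yx)}{\cosh^nx}\,dx
=\frac{2^{n-2}\Gamma(\frac{n+y}2)\Gamma(\frac{n-y}2)}{\Gamma(n)}
=c_0\prod_{j\geq0}\left(1-\frac{y^2}{(n+2j)^2}\right)^{-1}.
\]
So $(v_k)$ is a limit of convolutions of geometric sequences, and is therefore log-concave.

For $m=2$ we have $R_k=\frac{2k+2}{2k+1}v_{k+1}/v_k$, which is strictly decreasing. For $m=3$ we have $R_k=4\frac{2k+2}{2k+1}v_{k+1}/v_k$ when $k\geq1$, so only $R_1<R_0$ needs to be checked. With $s_i:=\sum_{j\geq0}(4+2j)^{-2i}$,
\[R_0=4s_1\qquad\text{and}\qquad R_1=\frac{8(s_1^2+s_2)}{3s_1}.\]
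The required inequality is $s_2<s_1^2/2$. It holds because $s_2\leq s_1/16$ and $s_1=\frac14(\frac{\pi^2}6-1)>\frac18$.

By the ratio rule applied to $G'/G$, the function $G$ is strictly log-concave in both cases. Define $z(r)$ by $e_m(r^2)=\Phi(-z(r))$. Fix $r_0>0$, put $c:=z(r_0)/r_0$, and let
\[D(r):=\int_0^r\big(\rho(x)-2c\varphi(cx)\big)\,dx=2\Phi(z(r))-2\Phi(cr).\]
Since $D(0)=D(r_0)=D(\infty)=0$, the derivative $D'$ has a zero on each side of $r_0$. Moreover, $\ln(\rho(r)/\varphi(cr))$ is strictly concave in $r^2$, so $D'$ is positive between these zeros and negative beyond them. Hence $D>0$ on $(r_0,\infty)$, which shows that $z(r)/r$ is strictly increasing. Since $f_m(\alpha)=r^2/(mz(r)^2)$ for $\alpha=e_m(r^2)$, the function $f_m$ is strictly increasing. Its limits are given by Theorem~\ref{main}.

Now let $m$ be large. We have $mc_0^2\to\pi/2$, and $f_m(\frac12-)\geq\frac2\pi$ by \eqref{bounds}. A Taylor expansion at $\alpha=\frac12$ gives
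\[f(\alpha)=\frac2\pi\left(1-\frac{\pi-2}{3\pi}T_\alpha+O(T_\alpha^2)\right).\]
Since $f$ is increasing and $20\cdot\frac{\pi-2}{3\pi}>2$, the upper bound in \eqref{bounds} shows that $f_m(\alpha)<\frac2\pi$ whenever $T_\alpha\geq20/m$. If $T_\alpha<20/m$, then $T_\alpha/c_0^2<14$, and we must show that $B_m(\alpha)<T_\alpha/c_0^2$. For this it suffices that $\rho(r)>2c_0\varphi(c_0r)$ for $0<r^2\leq14$, that is,
\begin{equation}\label{small}
e^{-s}G(s)/c_0>e^{-c_0^2s},\qquad0<s\leq7.
\end{equation}

For fixed $k$ and $m\to\infty$, the Taylor series of $\cosh$ and $\psi$ give
\[
\frac{u_{k+1}}{u_k}=\frac{m-1}{2k+2}\left(1-\frac{2k}{3m}+O(m^{-2})\right),\qquad
b_2^2=\frac{2k+2}{m+1}\left(1+\frac{2k+2}{3m}+O(m^{-2})\right).
\]
Thus $R_k\geq1-\frac4{3m}+O(m^{-2})$ by \eqref{Rk}. Let $N_s$ be Poisson distributed with mean $s$, and choose $k_0$ such that $\E(N_s-k_0)_+\leq s/40$ for all $s\leq7$. For large $m$ we have $R_k\geq1-1.4/m$ when $k<k_0$, and $R_k>q^2\geq1-4/m$ for all $k$. Therefore
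\[
\frac{e^{-s}G(s)}{c_0}=\E\prod_{k<N_s}R_k\geq1-\frac{1.4s+4\E(N_s-k_0)_+}m\geq1-\frac{1.5s}m.
\]
Since $mc_0^2\to\pi/2>1.5$, this implies \eqref{small} for all large $m$.
\qed

\medskip

The upper bound $B_m(\alpha)\leq n^2\eta(\alpha)/m$ turns out to be accurate up to an additive constant at high power. Hence $f_m$ approaches its limit at $0$ at the same slow rate $\ln\ln(1/\alpha)/\ln(1/\alpha)$ that was found for $f$ in \cite{DEW}.

\begin{proposition}\label{rate}
For fixed $m\geq2$,
\[e_m(B)\sim\frac{m-1}m\exp\left(-\frac{2mB}{(m+1)^2}\right)\quad\text{as }B\to\infty.\]
Equivalently, $B_m(\alpha)=\frac{(m+1)^2}m\left(\eta(\alpha)+\frac12\ln\frac{m-1}m\right)+o(1)$ as $\alpha\to0$.
\end{proposition}

\begin{proof}
As $k\to\infty$, we have $u_k\sim2^{2-m}(m-1)^{2k}/(2k)!$ and $\mu_k\sim2^n(2k)!/n^{2k+1}$, so $c_k\sim8q^{2k}/n$. Moreover,
\[\sum_{k\geq0}\frac{x^{2k}}{(2k-1)!!}=1+xe^{x^2/2}\int_0^xe^{-y^2/2}\,dy\sim\sqrt{\frac\pi2}\,xe^{x^2/2}\]
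as $x\to\infty$. All terms are positive, so \eqref{density} gives $\rho(r)\sim(8q/n)\,re^{-\kappa r^2/2}$. Integration yields $e_m(B)\sim\frac{4q}{n\kappa}e^{-\kappa B/2}$, and $\frac{4q}{n\kappa}=\frac{m-1}m$. The second statement follows since $2\eta(\alpha)=\ln(1/\alpha)+o(1)$.
\end{proof}

\section{The composite and discrete cases}\label{sec5}

The ladder design makes no use of the size of the drifts, and it can be simulated from discrete data. This gives the following extension, whose second part concerns the thresholding bandit problem.

\begin{theorem}\label{composite}
Let $m\geq2$.
\begin{itemize}
\item[(i)] The value $e_m(B)$ is unchanged if $\theta$ ranges over all vectors with $\min_i|\theta_i|\geq1$ and $d_i$ is to equal the sign of $\theta_i$.
\item[(ii)] Suppose that at most $N>m$ observations are drawn adaptively from the distributions $\mathcal N(\theta_i,1)$, $i=1,\dots,m$, where $\min_i|\theta_i|\geq\Delta>0$, and that randomization is allowed. The minimax error probability per sign lies between $e_m(\Delta^2N)$ and $e_m(\Delta^2(N-m))$. The minimax probability of at least one wrong sign is
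\[\exp\left(-\frac{2m\Delta^2N}{(m+1)^2}+O(1)\right)\]
as $N\to\infty$, with $m$ and $\Delta$ fixed.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Enlarging the parameter set cannot decrease the value. For the converse, fix $\theta$ and consider the ladder design. The derivation of \eqref{errladder} applies with $\tanh(|\theta_i|x)$ in place of $\tanh x$, so the error probability for $\theta_i$ is at most
\[\tfrac12\P_\theta\Big(g+\sum_{l\neq i}\tau^l_{\beta+\ep}>B\Big).\]
By Brownian scaling, the pair $(g,\beta)$ has the law that $(g/\theta_i^2,\beta/|\theta_i|)$ has under unit drift. The density of $\tau^l_b$ is proportional to $e^{-\theta_l^2t/2}$ times its density under zero drift, so $\tau_b^l$ is stochastically decreasing in $|\theta_l|$. The displayed bound is therefore largest when all $|\theta_l|=1$. In that case it tends to $e_m(B)$ as $\ep\to0$.

(ii) After scaling, one observation is the increment over a time $\Delta^2$ of a process as in (i). A discrete rule is thus a design with budget $\Delta^2N$, which gives the lower bound. Conversely, the paths can be reconstructed from their increments by inserting independent Brownian bridges, whose law does not depend on $\theta$. A design with budget $\Delta^2(N-m)$ can then be carried out with $\sum_i\lceil\sigma_i/\Delta^2\rceil\leq N$ observations, which gives the upper bound. Finally, the probability of at least one wrong sign lies between the largest individual error probability and $m$ times that number, so the last statement follows from Proposition~\ref{rate}.
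\end{proof}

\begin{remark}
We expect $f_m$ to be increasing for every $m\geq 2$. By the proof of Theorem~\ref{mono}, it would suffice to show that the explicit sequence $R_k$ is decreasing.
\end{remark}

\end{document}
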